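# Noise Sensitivity of Linear Separability at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—By Cover's theorem, a random dichotomy of $N=2d$ patterns in general position in $d$-space is linearly separable with probability $1/2$, whatever the patterns. This paper determines how few labels, reversed at random, can make that event independent of its former outcome. Reversing $o(\sqrt N)$ labels has asymptotically no effect for any configuration. Configurations are constructed for which any number of reversals of larger order than $\sqrt N$, up to $N/2$, gives asymptotic independence. They exist for hyperplanes and for polynomial surfaces of each fixed order. For hyperplanes, the limiting transition curve of the construction is computed, and every scale between $\sqrt N$ and $N$ is shown to occur. It is also shown that, for suitable patterns and $k=o(\sqrt N)$, exactly $k$-wise independent labels can make the probability of separability at capacity tend to 0 or to 1.

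## I. Definitions and History of the Problem

Let $X=(x_1,\dots,x_N)$ be patterns in $E^d$ in *general position*, meaning that any $d$ or fewer are linearly independent. A dichotomy is a vector of labels $\sigma\in\{-1,1\}^N$. It is *separable* if some $w$ satisfies $\sigma_i\,w\cdot x_i>0$ for all $i$. Put $f(\sigma)=1$ if $\sigma$ is separable and $f(\sigma)=-1$ otherwise.

Write $b_m(j)=2^{-m}\binom mj$, and recall that $b_m(j)\le(m+1)^{-1/2}$. The following facts are Theorems 1 and 6 of Cover [1], who traces the first to Schläfli and others.

*Function-Counting Theorem:* The number of separable dichotomies is
$$C(N,d)=2\sum_{j=0}^{d-1}\binom{N-1}{j}.\tag{1}$$
Exactly $C(N,d-1)$ of them remain separable under both labelings of an additional pattern in general position.

At the capacity $N=2d$, therefore, $f(\sigma)$ is a fair sign when $\sigma$ is uniform. Obtain $\sigma'$ by reversing each label independently with probability $\epsilon\le 1/2$, and define
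$$\delta_X(\epsilon)=\Pr\{f(\sigma)\ne f(\sigma')\},\qquad S_X(\epsilon)=\mathbf E f(\sigma)f(\sigma')=1-2\delta_X(\epsilon).\tag{2}$$
At capacity, $\delta_X=1/2$ means that the two outcomes are independent.

Cover stresses that his results hardly depend on the configuration. It will be shown that, for the pair $(\sigma,\sigma')$, this remains true up to the noise level $N^{-1/2}$ and no further. Sections II–V establish this boundary. Section VI examines how much independence among the labels Cover's probability law requires.

Extensions of Cover's theory to informative labels [2] and to low-dimensional data [3] concern one dichotomy at a time. Noise sensitivity was introduced by Benjamini, Kalai, and Schramm [4]. A single threshold function changes with probability $O(\sqrt\epsilon)$ [5], and bounded independence determines its mean to any fixed accuracy [6]. Both properties will be seen to fail for $f$. Highly sensitive monotone functions were constructed in [7], and the perceptron with binary weights is studied in [8]. I know of no earlier noise-sensitive configuration for Cover's problem.

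Two ingredients are borrowed. The configurations realize the oriented matroids of Lawrence and Weinberg [9], and Lemma 1 is a form of the travel criterion of Ramírez Alfonsín [10]. The sensitivity of coalescing random walks is due to Tsirelson [11], and sticky Brownian limits for perturbed pairs of such walks appear in Howitt and Warren [12]. In those models each site has its own random bit. Here one label acts on all levels at once and the environment must be fixed, so the needed statements are proved directly.

## II. Stability for Arbitrary and for Spherical Patterns

Expand $f=\sum_A\hat f(A)\prod_{i\in A}\sigma_i$. Call a label *pivotal* if reversing it alone changes $f$, and let $I$ be the expected number of pivotal labels. The standard identities [13] are
$$\sum_A\hat f(A)^2=1,\qquad I=\sum_A|A|\hat f(A)^2,\qquad S_X(\epsilon)=\sum_A(1-2\epsilon)^{|A|}\hat f(A)^2.\tag{3}$$
In particular, $S_X$ is nonnegative and nonincreasing on $[0,1/2]$.

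*Theorem 1:* For every $X$ in general position with $N\ge2$,
$$I=N\,b_{N-2}(d-1)\le\sqrt{2N},\qquad \delta_X(\epsilon)\le\epsilon\sqrt{2N}.\tag{4}$$

*Proof:* Label $i$ is pivotal when the other labels have exactly one separable extension. This occurs for
$$C(N-1,d)-C(N-1,d-1)=2\binom{N-2}{d-1}$$
of their $2^{N-1}$ values, which gives $I$. By (3), $S_X(\epsilon)\ge1-2\epsilon I$. ∎

The most familiar random patterns are far more stable than (4) requires.

*Theorem 2:* Let $N=2d\to\infty$, and let the patterns be independent and uniform on the sphere. For fixed $0<\epsilon<1/2$,
$$\limsup \mathbf E\,\delta_X(\epsilon)\le12\epsilon^{1/3}.$$
Hence $\mathbf E\,\delta_X(\epsilon_N)\to0$ whenever $\epsilon_N\to0$.

*Proof:* Reversal with probability $\epsilon$ is the same as redrawing with probability $2\epsilon$. Condition on the redrawn set, whose size may be taken to be $s=(2\epsilon+o(1))N$. Let $K$ be the open cone of solutions of the other $N-s$ inequalities. In an independent uniformly random flag of subspaces, let $\nu$ be the largest codimension of a member meeting $K$, with $\nu=-1$ if $K$ is empty.

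Hyperplanes in general position cut $K$ into as many regions as there are subsets of them whose intersection meets $K$. This follows by adding one hyperplane at a time. Thus
$$p:=\Pr\{f=1\mid K\}=\Pr\{Y\ge0\mid K\},\qquad Y=\nu-\mathrm{Bin}(s,\tfrac12),$$
with the binomial variable independent. By concavity, the probability that the two outcomes differ is at most $\mathbf E\,2p(1-p)$.

The intrinsic volumes of the closure of $K$ are the law of an integer variable $V$, with $V=0$ if $K$ is empty. Conditionally on $K$,
$$\Pr\{V\ge j+1\}\le\Pr\{\nu\ge j\}\le\Pr\{V\ge j\},\qquad \operatorname{Var}V\le2\,\mathbf EV.$$
The first statement is the Crofton formula together with the interlacing inequality [14, Sec. 5], and the second is from [15]. Coupling so that $V-1\le\nu\le V$ gives $\operatorname{Var}(\nu\mid K)\le4\mathbf E(\nu\mid K)+5$.

By (1), applied in subspaces, $\nu$ is distributed as $\max\{d-1-\mathrm{Bin}(N-s-1,\frac12),-1\}$. Hence $\mathbf E\operatorname{Var}(Y\mid K)\le5\epsilon N$ for large $N$. Also, $Y$ is within $o(1)$ in total variation of $d-1-\mathrm{Bin}(N-1,\frac12)$. If $Y'$ is an independent copy of $Y$ given $K$, then
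$$\mathbf E\,2p(1-p)\le\Pr\{|Y|\le y\}+\Pr\{|Y-Y'|>y\}\le\frac{2y+1}{\sqrt N}+\frac{10\epsilon N}{y^2}+o(1).$$
Take $y=\epsilon^{1/3}\sqrt N$. The last assertion follows by monotonicity. ∎

## III. Signed Moment Curves

Choose integers $e_1<\dots<e_d$, a number $t>\max(9,d!)$, and signs $a(h,i)$ for $h\ge1$ and $1\le i\le N$. Define
$$x_i=\big(a(1,i)\,t^{ie_1},\dots,a(d,i)\,t^{ie_d}\big).\tag{5}$$
Put $n=N-1$. The *table* of the configuration is $c(h,i)=a(h,i)a(h,i+1)$, where $1\le i\le n$. Every array of signs is a table. Levels $h>d$ serve only to continue the following walk.

Given $\sigma$, put $\tau_i=\sigma_i\sigma_{i+1}$ and define
$$h_1=1,\qquad \eta_i=\tau_i\,c(h_i,i),\qquad h_{i+1}=h_i+\tfrac12(1-\eta_i).\tag{6}$$

*Lemma 1:* The patterns (5) are in general position. The dichotomy $\sigma$ is separable if and only if $h_N\le d$, that is,
$$\eta_1+\dots+\eta_n>N-2d.\tag{7}$$

*Remarks:* One coordinate decides the labels for as long as it can, and then the next takes over. For any table, uniform labels make the $\eta_i$ independent fair signs, so (7) reproduces (1). The table becomes visible when two dichotomies are compared.

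*Proof:* In a square submatrix of (5), the diagonal term of the determinant exceeds every other term in magnitude by a factor of at least $t$, by the rearrangement inequality. Each minor is therefore nonzero and has the sign of its diagonal term.

Let $m_h$ be the last index at which the walk has height $h$. On the interval where $h_i=h$, the product $\sigma_ia(h,i)$ has a constant value $s_h$.

Suppose $h_N\le d$. Set $w_h=s_ht^{v_h}$ for $h\le h_N$ and $w_h=0$ otherwise, where
$$v_1=0,\qquad v_{h+1}=v_h-(e_{h+1}-e_h)(m_h+\tfrac12).$$
In $w\cdot x_i$, the exponent of term $h+1$ minus that of term $h$ is $(e_{h+1}-e_h)(i-m_h-\frac12)$. This is at least $1/2$ for $h<h_i$ and at most $-1/2$ for $h\ge h_i$. Since $2/(\sqrt t-1)<1$, term $h_i$ outweighs all the others together. Its sign is $\sigma_i$.

Suppose $h_N>d$. For $j\le d+1$, let $i_j$ be the first index at height $j$, and let $z_j=\sigma_{i_j}x_{i_j}$. Coordinate $h$ has sign $s_h$ in $z_h$ and sign $-s_h$ in $z_{h+1}$. The determinant $\Gamma_j$ obtained by omitting $z_j$ thus has sign $(-1)^{d-j+1}s_1\cdots s_d$. All coefficients in the identity $\sum_j(-1)^j\Gamma_jz_j=0$ have the same sign, so no $w$ has positive inner product with every $z_j$. ∎

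Let $N=2d$ until Section VI, so that $f=\operatorname{sign}\sum\eta_i$. Primes refer to $\sigma'$. Put
$$\xi_i=\sigma_i\sigma_i',\qquad \kappa_i=\eta_i\eta_i'=\xi_i\xi_{i+1}\,c(h_i,i)\,c(h'_i,i),\qquad D_i=h_i'-h_i.\tag{8}$$
The $\tau_i$ are independent fair signs, independent of $\xi$. Hence $\eta_i$ is fair given the table, $\xi$, and $\tau_1,\dots,\tau_{i-1}$, while $\kappa_i$ is determined by these data.

If $\kappa_i=-1$, then $D$ moves by $\eta_i$, and otherwise it stays. Let $U$ be the sum of the $\eta_i$ with $\kappa_i=1$. Then $\sum\eta_i=U+D_N$ and $\sum\eta'_i=U-D_N$, and so
$$f(\sigma)\ne f(\sigma')\iff|D_N|>|U|.\tag{9}$$

For example, $c\equiv1$ gives the ordinary moment curve. For fixed $\epsilon$, the fraction of steps with $\kappa_i=-1$ tends to $2\epsilon(1-\epsilon)$. The central limit theorem then gives $\delta_X(\epsilon)\to\pi^{-1}\arccos\big((1-2\epsilon)^2\big)$, so this configuration is also stable.

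## IV. Patterns of Greatest Sensitivity

Following [1], points in $E^m$ are separated by surfaces of order $r$ by mapping each point to its vector of $d=\binom{m+r}{r}$ monomials of degree at most $r$. General position refers to these vectors.

*Theorem 3:* There are configurations of $N=2d$ patterns in general position in $E^d$ such that
$$\delta_X(\epsilon_N)\to\tfrac12\quad\text{for every sequence }\epsilon_N\le\tfrac12\text{ with }\epsilon_N\sqrt N\to\infty.\tag{10}$$
For each fixed $r\ge1$ and $m\to\infty$, the same holds for suitable points in $E^m$ separated by surfaces of order $r$.

*Remarks:* By Theorem 1, the condition on $\epsilon_N$ cannot be weakened to any rate $o(N^{-1/2})$. The mechanism is that a reversal separates the two walks, after which they read unrelated entries of the table.

*Proof:* Take a random table with independent columns $c(\cdot,i)$. Suppose that $\mathbf E\,c(h,i)c(h',i)=0$ whenever $h\ne h'$ both lie outside a fixed finite set $\Lambda$. Call step $i$ *coupled* if $D_i=0$ or if either walk is in $\Lambda$. Let $J$ count the coupled steps.

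Away from zero, $|D|$ has increments of mean zero. Since $D_i$ does not involve $\xi_{i+1}$,
$$\mathbf E|D_{i+1}|-\mathbf E|D_i|=\Pr\{D_i=0,\ \xi_{i+1}\neq\xi_i\}\ge\epsilon\Pr\{D_i=0\}.$$
Moreover $\mathbf E|D_N|\le\sqrt n$, and each walk spends expected time at most 2 at each level. Hence
$$\mathbf EJ\le\sqrt n/\epsilon+4|\Lambda|.\tag{11}$$

Revealing the $\eta_i$ in order gives the martingale expansion
$$f(\sigma)=\sum_{i=1}^n\eta_i\beta_i,\qquad\beta_i=b_{n-i}(d-h_i).$$
Here $0\le\beta_i\le(n-i+1)^{-1/2}$ and $\mathbf E\beta_i=b_{n-1}(d-1)\le n^{-1/2}$. Multiply by the expansion of $f(\sigma')$. Terms with different indices vanish on averaging over the later $\tau$, leaving
$$\mathbf E S_X(\epsilon)=\sum_i\mathbf E[\kappa_i\beta_i\beta'_i].$$

The heights at time $i$ do not involve column $i$. Averaging over that column therefore removes the steps that are not coupled. For any $\theta>0$, the steps with $n-i+1\le\theta n$ contribute at most $2\sqrt\theta$, and the others at most $\mathbf EJ/(\theta n)$. Taking $\theta=(\mathbf EJ/n)^{2/3}$ yields
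$$\mathbf ES_X(\epsilon)\le3\left(\frac1{\epsilon\sqrt n}+\frac{4|\Lambda|}{n}\right)^{1/3}.\tag{12}$$

Suppose $|\Lambda|=o(n)$. Put $\epsilon_j=2^j/\sqrt n$ for those $j\ge1$ with $\epsilon_j\le1/2$ and $4|\Lambda|/n\le2^{-j}$. Every fixed $j$ eventually qualifies. By (12), $\sum_j\mathbf ES_X(\epsilon_j)<15$, so some table has $\sum_jS_X(\epsilon_j)<15$. For this table, monotonicity gives $S_X(\epsilon_j)<15/j$, which implies (10).

For hyperplanes, use independent fair signs and $\Lambda=\emptyset$.

For surfaces of order $r$, give point $i$ the coordinates $s_{j,i}\,t^{\,i(r+1)^{j-1}}$, $1\le j\le m$, with independent fair signs $s_{j,i}$. The monomial with multi-index $\alpha$ has exponent $e=\sum_j\alpha_j(r+1)^{j-1}$. These exponents are distinct, so the monomial vectors have the form (5). The table entries are $\prod_j(s_{j,i}s_{j,i+1})^{\alpha_j}$, and the levels above $d$ may be filled with independent fair signs. The columns are independent, and distinct square-free monomials give uncorrelated entries. Let $\Lambda$ consist of the monomials that are not square-free. There are $O(m^{r-1})=o(n)$ of them. ∎

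*Corollary:* For the configurations of Theorem 3, the following hold.

1) If each label is hidden independently with probability $p_N$, where $p_N\sqrt N\to\infty$, then no rule predicts separability from the visible labels with probability better than $1/2+o(1)$.
2) Polynomials in the labels of degree $o(\sqrt N)$ have correlation $o(1)$ with $f$.

For every configuration in general position, prediction succeeds with probability $1-o(1)$ if $p_N\sqrt N\to0$, and some polynomial of degree $k$ has mean square error at most $\sqrt{2N}/k$.

*Proof:* The conditional mean of $f$ given the visible labels has mean square $S_X(p_N/2)$. By (3), the Fourier weight up to degree $k$ is at most $2S_X(1/(4k))$, and the weight above degree $k$ is at most $I/k$. Apply Theorems 1 and 3. ∎

## V. The Critical Amount of Noise

A *random table of period $M$* satisfies $c(h+M,i)=c(h,i)$ and otherwise consists of independent fair signs. For $M=\infty$ all entries are independent, and congruence modulo $M$ means equality. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and define
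$$\Delta(\lambda)=4\int_0^\lambda\varphi(u)\,\Phi\!\left(-u\sqrt{\frac{\lambda+u}{\lambda-u}}\right)du.\tag{13}$$
This function is continuous, with $\Delta(0)=0$ and $\Delta(\infty)=1/2$.

*Theorem 4:* Let $N=2d\to\infty$, and let $X$ be given by (5) with a random table of period $M$. The following limits hold in probability.

1) If $M=\infty$, then
$$\sup_{\epsilon\le1/2}\big|\delta_X(\epsilon)-\Delta(\epsilon\sqrt N)\big|\to0.$$
2) If $M\to\infty$ and $M=o(\sqrt N)$, then
$$\sup_{\epsilon\le1/2}\left|\delta_X(\epsilon)-\frac1\pi\arccos\frac1{1+2\epsilon M}\right|\to0.$$

In particular, deterministic sequences of configurations attain these limits.

It is first shown that almost all tables behave alike.

*Lemma 2:* For every $\epsilon$, $\operatorname{Var}S_X(\epsilon)\le2/M+16/\sqrt n$.

*Proof:* Fix all columns except column $i$. Let $F(h)$ be the final value of $f$ if the walk is restarted at height $h$ at time $i+1$. Walks driven by the same labels cannot cross, so $F$ is nonincreasing. Write $f=\alpha+\eta_i\gamma$, where
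$$\alpha=\tfrac12[F(h_i)+F(h_i+1)],\qquad\gamma=\tfrac12[F(h_i)-F(h_i+1)]\in\{0,1\}.$$
Neither quantity involves $\tau_i$ or column $i$. Averaging over $\tau_i$ gives $S_X=\mathbf E\alpha\alpha'+\mathbf E\kappa_i\gamma\gamma'$. As a function of column $i$, this is
$$\text{constant}+\sum_{u\ne v}\omega(u,v)\,c(u,i)c(v,i),$$
where $u,v$ are residues modulo $M$ and $|\omega(u,v)|\le\Pr\{h_i\equiv u,\ h'_i\equiv v,\ \gamma=1\}$. Its variance is at most
$$2\sum_{u\neq v}\omega(u,v)^2\le2\Pr\{\gamma=1\}\max_u\Pr\{h_i\equiv u,\ \gamma=1\}.$$

Now $\Pr\{h_i=h,\gamma=1\}=b_{i-1}(h-1)\,b_{n-i}(d-h)$. This sequence is log-concave in $h$, its sum is at most $n^{-1/2}$, and its maximum is at most $[i(n-i+1)]^{-1/2}$. The sum of a unimodal sequence over a residue class is at most $1/M$ of the total plus twice the maximum. The Efron–Stein inequality therefore gives
$$\operatorname{Var}S_X\le\sum_{i=1}^n\frac2{\sqrt n}\left(\frac1{M\sqrt n}+\frac2{\sqrt{i(n-i+1)}}\right)\le\frac2M+\frac{16}{\sqrt n}.\qquad∎$$

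*Proof of Theorem 4:* The function $\delta_X$ is nondecreasing and at most $1/2$, and both proposed limits run continuously from 0 to $1/2$. By Lemma 2, it suffices to find the limit of $\mathbf E\,\delta_X(\epsilon)$ for fixed $\lambda>0$, with $\epsilon=\lambda/\sqrt N$ in case 1 and $\epsilon=\lambda/M$ in case 2.

Average over the table, and continue the process indefinitely. Call a value of $D$ *tied* if it is congruent to 0. By (8), $\kappa_i$ is a fresh fair sign at an untied value and equals $\xi_i\xi_{i+1}$ at a tied value. Distinct stays at tied values use disjoint portions of $\xi$.

Thus $D$ follows a simple random walk $W_0=0,W_1,\dots$, with holding times that are independent given $W$. At an untied value the holding time is geometric with mean 2. At a tied value it is the length of an initial run of $\xi$, with mean $1/\epsilon+O(1)$ and variance $O(\epsilon^{-2})$.

Let $L_j$ count the tied values among $W_0,\dots,W_{j-1}$, and let $T_j$ be the number of steps needed for $j$ moves. Put $Q=\max\{j:T_j\le n\}$. Then $D_N=W_Q$, and, given the path of $D$, the variable $U$ is a sum of $n-Q$ independent fair signs. Kolmogorov's inequality, applied conditionally on $W$, gives
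$$\max_{j\le n}|T_j-2j-L_j/\epsilon|=O_P\Big(L_n+\sqrt{n+L_n/\epsilon^2}\Big).\tag{14}$$

In case 2, the times between visits of $W$ to multiples of $M$ are independent, with mean $M$ and variance $O(M^3)$, as in the gambler's ruin problem. Since $M^2=o(n)$, Chebyshev's inequality gives $ML_{\lfloor nq\rfloor}/n\to q$ in probability for each $q>0$. The error in (14) is $o_P(n)$, and so $Q/n\to q_0=\lambda/(1+2\lambda)$. Hence $(D_N,U)/\sqrt n$ tends to a pair of independent centered normal variables with variances $q_0$ and $1-q_0$. By (9), the limit of $\mathbf E\,\delta_X$ is $\pi^{-1}\arccos(1-2q_0)$, as claimed.

In case 1, $(W_{\lfloor nq\rfloor},L_{\lfloor nq\rfloor})/\sqrt n$ converges as a process to Brownian motion $B_q$ and its local time $\ell_q$ at zero [16]. The error in (14) is again $o_P(n)$. Let $q(s)$ be the inverse of the continuous, strictly increasing function $s=2q+\ell_q/\lambda$. Then $\mathbf E\,\delta_X\to H(1)$, where
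$$H(s)=\Pr\big\{|B_{q(s)}|>\sqrt{s-q(s)}\,|Z|\big\}$$
and $Z$ is an independent standard normal variable.

Let $\varphi_q$ be the centered normal density of variance $q$. By Lévy's theorem, $(|B_q|,\ell_q)$ has density $-2\varphi_q'(x+l)$ on $x,l>0$ [17]. Integrate $H$ against a test function of $s$, and substitute $s=2q+\ell_q/\lambda$. Since $\ell$ increases only where $B=0$, only the part $2\,dq$ of $ds$ contributes. It follows that, for almost every $s$ and with $l=\lambda(s-2q)$,
$$\begin{aligned}H(s)&=2\lambda\int_0^{s/2}\!\!\int_0^\infty-2\varphi_q'(x+l)\Pr\{\sqrt{s-q}\,|Z|<x\}\,dx\,dq\\&=8\lambda\int_0^{s/2}\!\!\int_0^\infty\varphi_q(x+l)\,\varphi_{s-q}(x)\,dx\,dq\\&=8\lambda\int_0^{s/2}\varphi_s(l)\,\Phi\!\left(-l\sqrt{\frac{s-q}{qs}}\right)dq.\end{aligned}$$
Both sides are continuous in $s>0$, so the identity holds at $s=1$. The substitution $u=\lambda(1-2q)$ gives (13). ∎

Table I collects the results. In every row the probability of separability is exactly $1/2$.

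**TABLE I. Probability that noise changes separability at $N=2d$**

| Patterns | Noise $\epsilon$ | Limit of $\delta_X$ |
|---|---|---|
| Uniform on the sphere | fixed | upper limit of mean at most $12\epsilon^{1/3}$ |
| Moment curve | fixed | $\pi^{-1}\arccos\big((1-2\epsilon)^2\big)$ |
| Random table, $1\ll M\ll\sqrt N$ | $\lambda/M$ | $\pi^{-1}\arccos\big(1/(1+2\lambda)\big)$ |
| Random table, $M=\infty$ | $\lambda/\sqrt N$ | $\Delta(\lambda)$ |
| Any in general position | $o(N^{-1/2})$ | $0$ |

## VI. Labels with Limited Independence

Labels are *$k$-wise independent* if any $k$ of them are independent fair signs. Equivalently, every product of between 1 and $k$ distinct labels has mean zero. With fully independent labels, the transition to nonseparability occurs within $O(\sqrt N)$ patterns of $2d$. The next theorem moves it by an amount of order $N/k$ in either direction when $k=o(\sqrt N)$.

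*Theorem 5:* Let $k\ge1$, $N>20k$, and $|N-2d|\le N/(160k)$. There are $N$ patterns in general position in $E^d$ and two $k$-wise independent label distributions $\mu_+,\mu_-$ such that
$$\mu_+\{\text{not separable}\},\ \ \mu_-\{\text{separable}\}\ \le\ \exp\!\left(-\frac{N}{51200\,k^2}\right).\tag{15}$$

*Proof:* Put $m=19k$. After the first label, mark off $J=\lfloor n/(m+1)\rfloor\ge N/(40k)$ consecutive blocks of $m+1$ labels. Call the last label of each block *special*. In the table, put $c(h,i)=(-1)^{\lfloor h/2\rfloor}$ if label $i+1$ is special, and $c(h,i)=1$ otherwise.

The labels are drawn in order, and each ordinary label is a fresh fair sign. Consider a block, and condition on everything before it. Let $y_0$ be the preceding label and $h_0$ the height there. Let $y=(y_1,\dots,y_m)$ be the ordinary labels of the block, and let $V(y)$ count the sign changes in $y_0,\dots,y_m$. If the special label is $z$, the step leading to it is $\eta=zG(y)$, where, with $\iota=\sqrt{-1}$,
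$$G(y)=y_m(-1)^{\lfloor(h_0+V(y))/2\rfloor}=y_m\operatorname{Re}\big[(1-\iota)\,\iota^{\,h_0+V(y)}\big].$$

As in the Rudin–Shapiro construction, all Fourier coefficients of $G$ are small. Indeed, a coefficient of $\iota^{V}$ is a row sum of a product of diagonal sign matrices and $m$ copies of
$$\frac12\begin{pmatrix}1&\iota\\ \iota&1\end{pmatrix},$$
a matrix of norm $2^{-1/2}$. Hence $|\hat G(A)|\le2\cdot2^{-m/2}$. The part $G^{\le k}$ of degree at most $k$ has at most $(19e)^k$ terms, so
$$|G^{\le k}|\le2\,(19e\cdot2^{-19/2})^k<\tfrac13.$$
Thus $R=\frac34(G-G^{\le k})$ satisfies $|R|\le1$ and $RG\ge\frac12$. Under $\mu_\pm$, draw $z$ with conditional mean $\pm R(y)$.

Take a nonempty product of at most $k$ labels. If its last factor is ordinary, its mean is zero. If its last factor is special, condition on everything before that block. The mean is again zero, because $R$ is orthogonal to all polynomials of degree at most $k$. Both distributions are therefore $k$-wise independent.

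Under $\mu_+$, the $J$ special steps have conditional mean at least $1/2$, and all other steps have conditional mean zero. Since $|N-2d|\le J/4$, failure of (7) requires the martingale part of $\sum\eta_i$ to be at most $-J/4$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-J^2/(32n))$, which gives (15). The argument for $\mu_-$ is symmetric. ∎

These distributions have large density relative to the uniform one. Polynomial independence is needed even if the density is at most 2.

*Theorem 6:* Let $N=2d$.

1) For the configurations of Theorem 3 and any $k=o(N^{1/4})$, there are $k$-wise independent distributions of density at most 2 under which the probability of separability tends to 1, and others under which it tends to 0.
2) For every configuration in general position, and every $k$-wise independent distribution of density at most $K$, that probability is within $\frac12(K\sqrt{2N}/k)^{1/2}$ of $\frac12$.

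*Proof:* For 2), the density has no Fourier coefficients in degrees 1 to $k$ and has mean square at most $K$. The weight of $f$ above degree $k$ is at most $\sqrt{2N}/k$. Apply the Cauchy–Schwarz inequality.

For 1), we use Markov's polynomial inequality as in [18] and duality as in [19]. Let $p$ minimize $\mathbf E|f-p|$ among polynomials of degree at most $k$, so that $\mathbf E|p|\le2$. Choose $\epsilon$ with $\epsilon\sqrt N\to\infty$ and $\epsilon k^2\to0$.

Let $\mathcal N_\rho$ multiply the terms of degree $j$ by $\rho^j$. It is an averaging operator for $-1\le\rho\le1$. For any $|g|\le1$, the function $\mathbf E[g\,\mathcal N_\rho p]$ is thus a polynomial in $\rho$ of degree at most $k$, bounded by 2 on $[-1,1]$. Its derivative there is at most $2k^2$ in magnitude. With $\bar p=\mathcal N_{1-2\epsilon}p$, it follows that
$$\mathbf E|p-\bar p|\le4\epsilon k^2\to0.$$

Put $\psi(x)=\sqrt{1+x^2}$. The nonnegative variable
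$$\psi(p(\sigma'))-\psi(\bar p(\sigma))-\psi'(\bar p(\sigma))\,[p(\sigma')-\bar p(\sigma)]$$
has mean $\mathbf E\psi(p)-\mathbf E\psi(\bar p)\to0$. Since $\psi$ is strictly convex and $\mathbf E|\bar p|\le2$, the difference $p(\sigma')-\bar p(\sigma)$ tends to zero in probability. Hence so does $p(\sigma')-p(\sigma)$.

Let $\tilde p$ be $p$ truncated to $[-1,1]$. Then
$$\mathbf E f\tilde p=\mathbf Ef(\sigma)\tilde p(\sigma')+o(1)\le\sqrt{S_X(\epsilon)}+o(1)\to0,$$
and therefore $\mathbf E|f-p|\ge\mathbf E|f-\tilde p|=1-\mathbf Ef\tilde p\ge1-o(1)$. Linear programming duality supplies a function $g$ with $|g|\le1$, orthogonal to all polynomials of degree at most $k$, such that $\mathbf Efg\to1$. The densities $1+g$ and $1-g$ have the required properties. ∎

## VII. Conclusions

General position fixes the probability of separability and the probability that any one label is pivotal. At capacity these facts guarantee stability under $o(\sqrt N)$ random reversals. No larger order can be guaranteed, for hyperplanes or for polynomial surfaces of fixed order. Spherical patterns tolerate $o(N)$ reversals, and every intermediate scale is realized by a signed moment curve.

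For limited independence the answer is incomplete. Independence of order $o(\sqrt N)$ does not preserve Cover's probability law, but no matching sufficient condition has been proved for unrestricted distributions. For distributions of bounded density, the required order has been placed between $N^{1/4}$ and $N^{1/2}$. The constructions also use coordinates of widely different magnitudes, and it remains open whether this is necessary.
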